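# Capacity of Discrete Memoryless Channels with Layered Random-Codebook Interference Known at the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet memoryless channel is disturbed by any fixed number of interferers, each using a randomly generated and possibly superposition-coded codebook. The source knows their messages in advance, and its code may be tailored to the realized codebooks. The capacity is determined in single-letter form, with a strong converse. It is achieved by decoding a subset of the interference layers at the destination and precoding against the others as if they were memoryless. The result extends to a relay channel with orthogonal components, whose source-relay link is error-free and used ahead of the block, in two cases: the link has any capacity but carries no interference information, or it is unrestricted and fast enough for full cooperation. The converse rests on a structure theorem for product distributions. At a rate loss of $\epsilon$, the doubly exponentially many decoding sets of length $n$ can be replaced by one fixed family of $\exp(n^{c(\epsilon)})$ distributions.

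## I. Introduction

The interference at a wireless receiver usually consists of the codewords of other links. A source that learns those codewords in advance can precode against them as it would against noise, or it can shape its signal so that the destination decodes them. Bakanoğlu, Erkip, Simeone and Shamai [1] call these the *unstructured* and the *structured* approach. They compare the two on a relay channel with orthogonal components and find that either one can win.

Such a comparison cannot tell whether some other code, fitted to the particular codebooks of the interferers, would do better still. We settle this question for finite alphabets and random codebooks, with any fixed number of interferers and superposition layers. Without a relay, and in the two relay settings described below, it is optimal to apply one of the two approaches to each layer.

### A. Related Work

Gel'fand and Pinsker (GP) [2] found the capacity when an i.i.d. state is known non-causally at the encoder. Marić, Liu and Goldsmith [3] replaced the state by a word from a random codebook, with or without superposition structure. They showed that decoding the interference can outperform GP coding, and gave two upper bounds. Multiple-access and relay versions followed in [4] and [1]. We know of no published converse that meets the achievable rates for general channels.

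Two neighbouring problems have been solved. If the interferer's codebook can be *designed*, it is optimal to give it two layers, decode one and precode against the other [5]. Our coding scheme extends this combination. If *all* users have random codebooks and none knows the interference, it is optimal to decode a subset of the interferers [6], [7]. Neither converse covers an optimized code facing fixed random codebooks.

Without interference, partial decode-and-forward (PDF) is optimal for the relay channel with orthogonal components [8]. For an i.i.d. state, cooperation with an uninformed encoder is solved in [9], and the relay channel with an informed source is bounded in [10].

Our proof borrows several ideas from outside information theory. Distributions of small relative Fisher information are studied as *locally stationary* distributions in [11], [12]. The use of a log-Sobolev inequality for the components of a mixture to exploit this property appears in [11]. Alternately adding and removing Gaussian noise is the proximal sampler of [13]. Decompositions of a measure into nearly product components [14], [15] are related in spirit, but at a negligible entropy cost our components cannot in general be products. The moment method for upper tails follows [16].

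### B. Contributions and Organization

The obstacle to a converse is that the decoding sets may depend on the codebooks, and there are too many possible sets for a union bound. Several layers make this worse, since two codebooks of $N$ words produce $N^2$ interference patterns from only $2N$ independent draws. Theorem IV.3 removes the obstacle by replacing arbitrary decoding sets with distributions that have descriptions of polynomial length.

Section II gives the model and Section III the achievable rate. Section IV proves its optimality, and Section V evaluates two examples. The appendices prove Theorem IV.3.

## II. System Model

All alphabets are finite and logarithms are natural. The destination observes the output $Y$ of a discrete memoryless (DM) channel $W(y|x,x_R,s)$. Here $X$ is the source input, $X_R$ is the relay input and $S=(S_1,\dots,S_L)$ is the interference. Every source word must satisfy $\sum_i\kappa(x_i)\le n\Gamma$, where $\Gamma>0$ and the cost $\kappa\ge0$ vanishes on some letter.

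The interference has layers $\mathcal L=\{1,\dots,L\}$. Layer $\ell$ is superposed on a set of layers $\mathcal B_\ell\subseteq\{1,\dots,\ell-1\}$, where $\mathcal B_k\subseteq\mathcal B_\ell$ whenever $k\in\mathcal B_\ell$. Let
$$P_S(s)=\prod_\ell P(s_\ell|s_{\mathcal B_\ell}).$$
A set $T\subseteq\mathcal L$ is *closed* if $\mathcal B_\ell\subseteq T$ for all $\ell\in T$. For independent one-layer interferers, every set is closed.

Layer $\ell$ has rate $R_\ell>0$ and an index $j_\ell$ taking $N_\ell=\lceil e^{nR_\ell}\rceil$ values. For each *label* $(j_{\mathcal B_\ell},j_\ell)$, a codeword is drawn memorylessly from $P(s_\ell|s_{\mathcal B_\ell})$, given the corresponding codewords of the layers in $\mathcal B_\ell$. These draws are conditionally independent. An index vector $j$ thus selects an interference sequence $s^n(j)$. We write
$$R(T)=\sum_{\ell\in T}R_\ell,\qquad N(T)=\prod_{\ell\in T}N_\ell .$$

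The message $m$, of rate $R$, and the vector $j$ are uniform and independent. The source knows both. Before the block it sends the relay one of at most $e^{nC_{SR}}$ values over an error-free link, and the relay chooses $x_R^n$ from this value. We consider two kinds of link:

- a *message-only link*, on which the value depends on $m$ alone;
- an *unrestricted link*, on which it may depend on $(m,j)$.

The channel without a relay is the case $|\mathcal X_R|=1$.

All encoders and the decoder may depend arbitrarily on the realized codebooks. Let $P_c(n,R)$ be the largest probability of correct decoding, which is a function of those codebooks. We say that the *capacity* is $C$ if, in probability, $P_c(n,R)\to1$ for $R<C$ and $P_c(n,R)\to0$ for $R>C$. This definition includes the strong converse.

## III. Achievable Rates for DM Channels

In the proposed scheme, the relay uses PDF, the destination decodes a closed set $T$ of layers jointly with the message, and the source precodes against the other layers. For closed sets $F\subseteq T$, define
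$$
\begin{aligned}
\mathcal R(T,F)={}&\min\big\{I(X_R,U,S_T;Y|S_F),\ C_{SR}+I(U,S_T;Y|X_R,S_F)\big\}\\
&-I(U;S|X_R,S_T)-R(T\setminus F),
\end{aligned}
$$
and let
$$C_M=\max\ \max_{T}\ \min_{F\subseteq T}\ \mathcal R(T,F).\tag{1}$$
The outer maximum is over pmfs $P_{X_R}P_SP_{UX|X_RS}W$ with $\mathbb E\kappa(X)\le\Gamma$ and $|\mathcal U|\le|\mathcal X_R||\mathcal X||\mathcal S|$. Throughout, $T$ and $F$ range over closed sets.

**Proposition III.1.** With a message-only link, $P_c(n,R)\to1$ in probability for every $R<C_M$.

*Proof.* Fix a pmf and a set $T$ with $R<\min_F\mathcal R(T,F)$. By continuity we may assume $\mathbb E\kappa(X)<\Gamma$. Split $m=(m',m'')$ with rates $R'=\min\{R,C_{SR}\}$ and $R''=R-R'$.

Draw the words $x_R^n(m')$ i.i.d. from $P_{X_R}$. For each $(m,j_T)$, draw $e^{n\tilde R}$ words $u^n$ from $P_{U|X_RS_T}$, given $x_R^n(m')$ and $s_T^n(j_T)$. Take $\tilde R$ slightly above $I(U;S|X_R,S_T)$.

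The source sends $m'$ to the relay and selects a word $u^n$ of $(m,j_T)$ that is jointly typical with $(x_R^n(m'),s^n(j))$. It generates $x^n$ through $P_{X|UX_RS}$, and sends a zero-cost word if the search or the cost constraint fails. The destination looks for a unique message having some candidate $(x_R^n,s_T^n,u^n)$ jointly typical with $y^n$. By the covering and conditional typicality lemmas [17], the true candidate passes with probability tending to one.

Consider a candidate with $\hat m\ne m$. Let $F$ be the set of layers of $T$ in which its label is the true one. This set is closed, and at most $N(T\setminus F)$ values of $\hat j_T$ give the same $F$.

If $\hat m'\ne m'$, the candidate is independent of $y^n$ given $s_F^n$. By the packing lemma [17], all such candidates fail with probability tending to one if
$$R+\tilde R+R(T\setminus F)<I(X_R,U,S_T;Y|S_F).$$
If $\hat m'=m'$, then $R''>0$ and hence $R'=C_{SR}$. The candidate is now independent of $y^n$ given $(x_R^n,s_F^n)$, and it suffices that
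$$R-C_{SR}+\tilde R+R(T\setminus F)<I(U,S_T;Y|X_R,S_F).$$
Both conditions hold. Hence $\mathbb EP_c(n,R)\to1$, which proves the claim. ∎

## IV. On the Optimality of Partial Interference Decoding

**Theorem IV.1.** In the model of Section II with a message-only link, the capacity is $C_M$ for every $C_{SR}\ge0$. In particular, the capacity without a relay is
$$C=\max_{P_{UX|S}:\,\mathbb E\kappa(X)\le\Gamma}\ \max_T\ \min_{F\subseteq T}\Big[I(U,S_T;Y|S_F)-I(U;S|S_T)-R(T\setminus F)\Big].\tag{2}$$

**Corollary IV.2.** Let $C^*$ be (2) with the pair $(X,X_R)$ as the input. With an unrestricted link, $P_c(n,R)\to0$ in probability for $R>C^*$. The capacity equals $C^*$ if
$$C_{SR}\ge\min\{\log|\mathcal X_R|,\ C^*+R(\mathcal L)\}.$$

*Proof.* Merging the source and the relay can only help. Under the stated condition the source can send the relay either $x_R^n$ or $(m,j)$, so the two nodes can run the code of the merged encoder. ∎

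*Remark IV.1.* For $L=1$, (2) is the larger of the GP capacity and $\max\min\{I(X;Y|S),\,I(X,S;Y)-R_1\}$. For $L\ge2$, an intermediate set $T$ can be strictly better than both extremes, as Section V shows.

The converse has three ingredients. For pmfs $Q$ and $W'$ on $\mathcal Y^n$, write
$$\langle Q\rangle_{W'}=\exp\sum_{y^n}W'(y^n)\log Q(y^n)$$
for the geometric mean of $Q$ under $W'$.

**Theorem IV.3.** For every finite $\mathcal Y$ and $\epsilon>0$ there is an integer $c\ge1$ and, for all large $n$, a family $\mathcal Q_n$ of at most $e^{n^c}$ positive pmfs on $\mathcal Y^n$ with the following property. Let $\mathcal D\subseteq\mathcal Y^n$, let $\{W_j\}$ be finitely many product pmfs with $W_j(\mathcal D)\ge1/n$, and let $p$ be any pmf on their indices. Then some $Q\in\mathcal Q_n$ satisfies
$$\sum_jp(j)\langle Q\rangle_{W_j}\ \ge\ \frac{e^{-\epsilon n}}{|\mathcal D|}.\tag{3}$$

The proof is in Appendices A–C. If every $W_j$ were supported on $\mathcal D$, the uniform pmf on $\mathcal D$ would satisfy (3). The content of the theorem is that a member of one small family, fixed in advance, does almost as well.

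Next, for a pmf $\pi$ of $(X_R,X,S)$, let
$$G_T(\pi)=\min_U\big[H(Y|U,X_R,S_T)+I(U;S|X_R,S_T)\big],$$
where $U-(X_R,X,S)-Y$ is a Markov chain. By the support lemma [17], the minimum is attained with $|\mathcal U|\le|\mathcal X_R||\mathcal X||\mathcal S|$.

Given a positive pmf $Q$, a joint type $\pi$ and a word $x_R^n$, define
$$\psi(s^n)=\max\big\{\langle Q\rangle_{W^n(\cdot|x^n,x_R^n,s^n)}:\ (x_R^n,x^n,s^n)\text{ has type }\pi\big\},\tag{4}$$
with $\psi(s^n)=0$ if no $x^n$ qualifies. The following is a functional form of the converse in [2].

**Proposition IV.4.** If $S^n$ is i.i.d. $P_S$, then $\mathbb E[\psi(S^n)|S_T^n]\le e^{-nG_T(\pi)}$ almost surely.

*Proof.* Fix $s_T^n$, and let $\Psi$ be the sum of $\psi$ over the sequences that extend it. We may assume $\Psi>0$. Draw such a sequence $\tilde S^n$ with probability $\psi/\Psi$. Let $\tilde X^n$ be a maximizer in (4), and let $\tilde Y^n$ be the channel output. With $U_i=(\tilde Y^{i-1},\tilde S_{i+1}^n)$,
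$$
\begin{aligned}
\log\Psi&=H(\tilde S^n)+\mathbb E\log Q(\tilde Y^n)\le H(\tilde S^n)-H(\tilde Y^n)\\
&=\sum_i\big[H(\tilde S_i|U_i)-H(\tilde Y_i|U_i)\big].
\end{aligned}
$$
The last step telescopes $H(\tilde Y^i,\tilde S_{i+1}^n)$.

Choose $i$ uniformly and set $U=(U_i,i)$. The letters $(X_R,X,S)$ at time $i$ have law $\pi$, the required Markov chain holds, and $U$ determines $(X_R,S_T)$. Hence
$$\log\Psi\le n\big[H_\pi(S|X_R,S_T)-G_T(\pi)\big].$$
Each sequence with $\psi>0$ has conditional probability at most $e^{-nH_\pi(S|S_T)}$ given $s_T^n$. Multiplying the two bounds proves the claim. ∎

**Proposition IV.5.** Let $\psi\ge0$ be any fixed function with $\mathbb E[\psi(S^n)|S_T^n]\le a_T$ for all closed $T$, where $S^n$ is i.i.d. $P_S$. Fix a closed set $F$, indices $j_F$ and an integer $r\ge1$. With probability at least $1-e^{-r}$ over the codebooks,
$$\sum_{j\text{ extending }j_F}\psi(s^n(j))\le e\,r^L\max_{T\supseteq F}N(T^c)\,a_T.\tag{5}$$

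*Proof.* Call the sum $\Sigma$ and the maximum $\mu$. Fix $k<r$ index vectors extending $j_F$. Condition on their codewords and on those of $j_F$.

For a further vector $j$ extending $j_F$, let $T(j)$ consist of $F$ and all layers in which the label of $j$ has already occurred. This set is closed. The remaining codewords of $j$ are fresh, so the conditional mean of $\psi(s^n(j))$ is at most $a_{T(j)}$.

At most $k^{|T\setminus F|}N(T^c)$ vectors have $T(j)=T$. The conditional mean of $\Sigma$ is therefore at most $(k+1)^L\mu\le r^L\mu$. Expanding $\Sigma^r$ and applying this bound one factor at a time gives $\mathbb E\Sigma^r\le(r^L\mu)^r$. Markov's inequality finishes the proof. ∎

*Proof of Theorem IV.1.* Only the converse remains. Fix $\epsilon,\eta>0$, take $\mathcal Q_n$ from Theorem IV.3, and let $r=n^{c+1}$.

*Step 1: properties of the codebooks.* There are at most $e^{n^c+O(n)}$ choices of $(Q,\pi,x_R^n,F,j_F)$ with $Q\in\mathcal Q_n$. By a union bound, the following hold with probability tending to one.

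(a) Inequality (5) holds with $a_T=e^{-nG_T(\pi)}$, for all these choices and the functions (4).

(b) Uniformly in $x_R^n$, all but a vanishing fraction of the vectors $j$ give $(x_R^n,s^n(j))$ a type that satisfies
$$\|\pi_{X_RS}-\pi_{X_R}P_S\|_\infty\le\epsilon.\tag{6}$$

For (b), apply (5) with $F=\emptyset$ to the indicator that (6) fails. Hoeffding's inequality makes $a_\emptyset$ exponentially small. For $T\neq\emptyset$ take $a_T=1$, and note that $N(T^c)/N(\mathcal L)$ is exponentially small.

*Step 2: fixing a type.* Fix such codebooks, and any code of rate $R$ with success probability at least $\eta$. At least a fraction $\eta/2$ of the pairs $(m,j)$ have success probability at least $\eta/2$. Discard those that violate (6), and keep the most frequent type $\pi$ of $(x_R^n,x^n,s^n)$. The remaining pairs, called *good*, form a fraction $\alpha\ge n^{-O(1)}$ of all pairs. Entropies below refer to $\pi W$.

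*Step 3: a small decoding set.* Let $F$ be closed, and put
$$H_F=\min\{H(Y|S_F),\ C_{SR}+H(Y|X_R,S_F)\}.$$
Choose $j_F$ such that at least a fraction $\alpha$ of the pairs extending it are good. Then at least $(\alpha/2)e^{nR}$ messages are *rich*, meaning that each forms a good pair with at least $(\alpha/2)N(F^c)$ extensions of $j_F$.

Let $\mathcal D_m$ be the set of outputs that are decoded as $m$ and satisfy
$$\prod_iP(y_i|s_{F,i})\ge e^{-n(H(Y|S_F)+\epsilon)},\qquad \prod_iP(y_i|x_{R,i}(m),s_{F,i})\ge e^{-n(H(Y|X_R,S_F)+\epsilon)}.$$
For a good pair extending $j_F$, the logarithm of each product has mean $-n$ times the corresponding entropy and variance at most $n|\mathcal Y|$. By Chebyshev's inequality, $\mathcal D_m$ has probability at least $\eta/4\ge1/n$ for large $n$.

The sets $\mathcal D_m$ are disjoint, and $x_R^n(m)$ takes at most $e^{nC_{SR}}$ values. Thus $\sum_m|\mathcal D_m|\le e^{n(H_F+\epsilon)}$, and some rich message has
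$$|\mathcal D_m|\le(2/\alpha)\,e^{n(H_F+\epsilon-R)}.$$

*Step 4: the rate bound.* Apply Theorem IV.3 to this set, with $p$ uniform on the good extensions and $W_j$ their output laws. For the resulting $Q$, the function (4) built from $\pi$ and $x_R^n(m)$ satisfies
$$\sum_{j\text{ extending }j_F}\psi(s^n(j))\ge\frac{\alpha^2}{4}N(F^c)\,e^{n(R-H_F-2\epsilon)}.$$
Comparison with (a) gives, for large $n$ and every closed $F$,
$$R\le H_F+R(F)-\min_{T\supseteq F}\big[R(T)+G_T(\pi)\big]+3\epsilon.\tag{7}$$

Let $T^*$ minimize $R(T)+G_T(\pi)$ over all closed sets, and let $U$ attain $G_{T^*}(\pi)$. For every closed $F\subseteq T^*$, the minimum in (7) is attained at $T^*$. Hence $R\le\mathcal R(T^*,F)+3\epsilon$, with the same $U$ for all such $F$.

The pmf obtained satisfies the cost constraint and (6). By compactness, the maximum (1) over such pmfs tends to $C_M$ as $\epsilon\to0$. So if $R>C_M$ and $\epsilon$ is small, no code has success probability $\eta$ for large $n$. Since $\eta$ is arbitrary, the theorem follows. ∎

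*Remark IV.2.* The converse applies to any codebooks that satisfy (a) and (b). For independent one-layer interferers, Proposition IV.5 involves only $r$ codewords of each codebook at a time, and Proposition III.1 involves only two. In that case Theorem IV.1 remains true when the words of each codebook are merely $\lceil n^{\log n}\rceil$-wise independent.

## V. Numerical Results

We evaluate (2) for two binary channels with independent one-layer interferers. In this section rates are in bits, and $h_b$ is the binary entropy function.

### A. Additive Interferers

Let $Y=X\oplus\bar S\oplus Z$, where $\bar S=S_1\oplus\dots\oplus S_L$, the $S_\ell$ are uniform bits, and $Z$ is Bernoulli$(p)$ with $p<1/2$. The fraction of ones in $x^n$ is at most $\Gamma\le1/2$. The GP capacity $C_{GP}$ is the upper concave envelope, in $\Gamma$, of $(h_b(\Gamma)-h_b(p))^+$ [18]. With $\Gamma*p=\Gamma(1-p)+p(1-\Gamma)$,
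$$C=\max\Big\{C_{GP},\ \min\{h_b(\Gamma*p),\ 1-R(\mathcal L)\}-h_b(p)\Big\}.$$

To see this, first let $T\ne\mathcal L$. Then $\bar S$ is independent of $S_T$, so the term $F=T$ in (2) is at most $I(U,S_T;Y)-I(U,S_T;\bar S)\le C_{GP}$. The set $T=\emptyset$ attains this value. For $T=\mathcal L$, the terms $F=\mathcal L$ and $F=\emptyset$ give the second expression as an upper bound. It is attained by $U=X\sim$ Bernoulli$(\Gamma)$, independent of $S$.

Only the total interference rate matters here. The additive structure of a sum of random codebooks gives no advantage over a single random codebook of that rate.

### B. Bursty Interferers

Let $S_\ell$ be Bernoulli$(a_\ell)$, with no cost constraint. Let $Y=X$ if all $S_\ell$ are zero, and let $Y$ be a fair coin otherwise. With $b_T=\prod_{\ell\in T}(1-a_\ell)$,
$$C=\max_T\Big\{b_T\Big[1-h_b\Big(\frac{1-b_{T^c}}2\Big)\Big]-R(T)\Big\}.$$

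A uniform $U=X$ independent of $S$ attains this value. For the upper bound, the term $F=\emptyset$ is at most $1-G_T-R(T)$. Given $S_T=0$ and $U$, let $z$ be the probability that some interferer is active. The conditional output entropy is then at least $h_b(z/2)$, and
$$I(U;S|S_T=0)\ge h_b(\mathbb Ez)-\mathbb Eh_b(z).$$
Since $h_b(z/2)-h_b(z)$ is convex, $G_T\ge1-b_T+b_T\,h_b((1-b_{T^c})/2)$, as required.

For $a_1=a_2=0.2$, $R_1=0.02$ and $R_2=0.3$, the rates are as follows.

| Decoded set $T$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Rate | 0.320 | **0.405** | 0.125 | 0.320 |

Decoding one interferer achieves capacity, while the purely unstructured and purely structured approaches both fall short.

## VI. Conclusion

For a DM channel with layered random-codebook interference known at the source, partial interference decoding combined with GP coding achieves capacity. The same holds with a relay whose link carries only the message, or is fast enough for full cooperation.

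We have not determined the capacity when a slower link may also describe the interference, for which only bounds are known in general even with an i.i.d. state [10]. Continuous alphabets, linear interferer codebooks and layers unknown to the source are also outside our results.

## Appendix A: Gaussian Smoothing

Identify $\mathcal Y$ with $\{1,\dots,q\}\subset\mathbb R$, where we may assume $q\ge2$. Let $h$ denote differential entropy, and let $\mathcal J(\nu\|\mu)=\mathbb E_\nu|\nabla\log(\nu/\mu)|^2$ denote relative Fisher information.

For a random vector $A\in\mathbb R^n$, let $A_t$ be $A$ plus independent $\mathcal N(0,t\,\mathrm{Id})$ noise. Write $p_t$ for its density and $\mathcal J_t=\mathbb E|\nabla\log p_t(A_t)|^2$. All vectors smoothed below have Gaussian tails. We use the following standard facts.

**(F1)** We have $\mathbb E[A-A_t|A_t]=t\nabla\log p_t(A_t)$ and $\nabla^2\log p_t\succeq-\mathrm{Id}/t$. The function $\mathcal J_t$ is nonincreasing, and $\frac{d}{dt}h(A_t)=\frac12\mathcal J_t$. For two smoothed laws, $\frac d{dt}D(p_t\|p_t')=-\frac12\mathcal J(p_t\|p_t')$ [19], [20].

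**(F2)** Any law $\nu$ can be coupled to $\mu=\mathcal N(a,\tau\,\mathrm{Id})$ with mean squared distance at most $2\tau D(\nu\|\mu)$ (Talagrand). Any pmf $\nu$ on $\mathcal Y^n$ can be coupled to a product pmf $\mu$ with mean Hamming distance at most $\sqrt{nD(\nu\|\mu)/2}$ (Marton). See [20].

**(F3)** Let $\mu$ be a product pmf on $\mathcal Y^n$ convolved with $\mathcal N(0,\sigma\,\mathrm{Id})$, where $\sigma\in[w,3w]$. Then $D(\nu\|\mu)\le c_w\,\mathcal J(\nu\|\mu)$, where $c_w$ depends only on $q$ and $w$.

To verify (F3), write each one-dimensional log-density as $-a^2/2\sigma+\varphi(a)$, with $0\le\varphi'\le q/\sigma$. The average $\bar\varphi$ of $\varphi$ over $[a-q,a+q]$ has $\bar\varphi''\le1/(2\sigma)$ and $|\varphi-\bar\varphi|\le q^2/\sigma$. Each factor is thus a bounded perturbation of a strongly log-concave density. The Bakry–Émery criterion, the Holley–Stroock lemma and tensorization [21] give the claim.

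For a pmf $P_0$ on $\mathcal Y^n$, let $P_\sigma=P_0*\mathcal N(0,\sigma\,\mathrm{Id})$. Suppose that $D(P_A\|P_\sigma)\le n$, and draw $Y$ given $A$ from the posterior of this Gaussian channel. Then
$$\mathbb E|A-Y|^2\le6\sigma n,\qquad \mathbb E|\nabla\log P_\sigma(A)|^2\le6n/\sigma.\tag{8}$$
Indeed, the law of $A-Y$ has divergence at most $n$ from $\mathcal N(0,\sigma\,\mathrm{Id})$. The variational formula for divergence gives $\mathbb E|A-Y|^2/4\sigma\le n+\frac n2\log2$. The second bound follows from (F1) and Jensen's inequality.

The next lemma approximates $\nabla\log p_t$ by a Lipschitz map wherever the Fisher information changes slowly.

**Lemma A.1.** For $t>0$ and $0<\theta\le1/2$, there is a $3/(\theta t)$-Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ with
$$\mathbb E|g(A_t)-\nabla\log p_t(A_t)|^2\le\mathcal J_t-(1-\theta)^2\mathcal J_{2t}.$$

*Proof.* Put $f=\log p_t$ and $\lambda=\theta t$. Following Moreau's proximal construction, let $a(v)$ minimize $f(v-\lambda a)+\lambda|a|^2/2$. This function of $a$ is strongly convex by (F1).

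The point $y=v-\lambda a(v)$ solves $v=y+\lambda\nabla f(y)$. For two such pairs, $\langle v-v',y-y'\rangle\ge(1-\theta)|y-y'|^2$. Hence $y$ is 2-Lipschitz in $v$, and $a$ is $3/\lambda$-Lipschitz.

Obtain $A_{2t}$ by adding noise to $A_t$, and let $a_0=\nabla\log p_{2t}(A_{2t})$. Given $A_{2t}$, the log-density of $A_t$ is $f(v)-|v-A_{2t}|^2/2t$, up to a constant. The divergence of this density from its translate by $\lambda a_0$ is nonnegative. Since $\mathbb E[A_t-A_{2t}|A_{2t}]=ta_0$, this gives
$$\mathbb Ef(A_t-\lambda a_0)\le\mathbb Ef(A_t)-\lambda(1-\theta/2)\mathcal J_{2t}.$$
Write $a=a(A_t)$. By minimality,
$$\mathbb E\big[f(A_t-\lambda a)+\tfrac\lambda2|a|^2\big]\le\mathbb Ef(A_t)-\tfrac\lambda2(1-\theta)\mathcal J_{2t}.$$
On the other hand, (F1) gives $f(v-\lambda a)\ge f(v)-\lambda\langle\nabla f(v),a\rangle-\frac{\lambda\theta}2|a|^2$. Therefore
$$(1-\theta)\mathbb E|a|^2-2\,\mathbb E\langle a,\nabla f(A_t)\rangle\le-(1-\theta)\mathcal J_{2t}.$$
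Multiply by $1-\theta$, add $\mathcal J_t$, and take $g=(1-\theta)a$. ∎

## Appendix B: A Locally Stationary Decomposition

**Lemma B.1.** For $w,\delta\in(0,1]$ there are constants $k$ and $\Lambda$, depending only on $(q,w,\delta)$, with the following property. Let $P_0$ be any pmf on $\mathcal Y^n$, and let $V\sim P_0$ be independent of a standard Gaussian $Z\in\mathbb R^{kn}$. There are $\sigma\in[w,3w]$ and $\Lambda$-Lipschitz maps $\phi_v:\mathbb R^{kn}\to\mathbb R^n$ such that $A=\phi_V(Z)$ has smooth positive densities given $V$, and
$$D(P_A\|P_\sigma)\le\delta n,\qquad \mathbb E\,\mathcal J(P_{A|V}\|P_\sigma)\le\delta n.\tag{9}$$

*Proof.* Define the constants
$$\rho=\frac{\log q}{w},\quad \beta=\frac{4\rho}\delta,\quad M=2\beta,\quad B=\frac{14}w,\quad \zeta=\frac{\delta}{48\beta},\quad \omega=\frac{\zeta^2}B.$$
Let $i_0=\lceil B/\omega\rceil$, and let $s_i=w(2M)^{i-i_0}$ for $0\le i\le i_0$. Note that $M>1$ and $\omega\le\zeta$.

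We repeatedly update a pair $(\sigma,A)$ and track the potential
$$\Phi=\beta D(P_A\|P_\sigma)+I(V;A)\ge0.$$
Initially $\sigma=w$, and $A$ is $V$ plus Gaussian noise of variance $w$. Thus $\Phi\le n\log q$.

Each move will raise $\sigma$ by some $u\ge s_0$ and lower $\Phi$ by at least $\rho un$. It follows that $\sigma\le2w$ and $D(P_A\|P_\sigma)\le\delta n$ at all times, and that there are at most $w/s_0$ moves.

For the current pair, put $D_t=D(P_{A_t}\|P_{\sigma+t})$ and $I_t=I(V;A_t)$. Both are nonincreasing, and their sum is $\mathbb ED(P_{A_t|V}\|P_{\sigma+t})$. If some $t\in(0,w]$ has $\mathbb E\,\mathcal J(P_{A_t|V}\|P_{\sigma+t})\le\delta n$, we stop and output $(\sigma+t,A_t)$, which satisfies (9). Otherwise, (F1) gives
$$(D_0-D_t)+(I_0-I_t)\ge\delta tn/2\qquad(0<t\le w),\tag{10}$$
and we show that a move is available.

*Case 1: $D_0-D_t\ge\delta tn/4$ for some $t\in[s_0,w]$.* Move to $(\sigma+t,A_t)$. The potential falls by at least $\beta\delta tn/4=\rho tn$.

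*Case 2: there is no such $t$.* In this case we add noise and then remove most of it. By (10),
$$I_0-I_t\ge\delta tn/4\qquad(s_0\le t\le w).\tag{11}$$
Since $D_0-D_{s_0}<\delta s_0n/4$, some $t'\in(0,s_0]$ has $\mathcal J(P_{A_{t'}}\|P_{\sigma+t'})\le n$. By (8),
$$\mathcal J_{s_0}\le\mathcal J_{t'}\le2n+12n/w\le Bn.$$
Hence $\mathcal J_{s_i}-\mathcal J_{s_{i+1}}\le\omega n$ for some $i<i_0$. Put $s=s_i$, $t=Ms$ and $\tau=t-s$, so that $2t=s_{i+1}\le w$.

Let $b=\nabla\log p_t$. Lemma A.1 with $\theta=\omega/(2B)$ gives a map $g$ with
$$\mathbb E|g(A_t)-b(A_t)|^2\le2\omega n,\qquad \mathbb E|g(A_t)|^2\le\mathcal J_t+5\zeta n,$$
where the second bound follows from the first and $\mathcal J_t\le Bn$. With a fresh standard Gaussian $Z'$, move to $(\sigma+s,A')$, where
$$A'=A_t+\tau g(A_t)+\sqrt\tau Z'.$$
We compare the law of $A'$ with that of $A_s$ in three steps.

First, bounding $h(A_t|A')$ by the cross-entropy with $\mathcal N(A',\tau\,\mathrm{Id})$ gives
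$$h(A_t|A')\le h(A'|A_t)+\tfrac\tau2\mathbb E|g(A_t)|^2.$$
Since $h(A_t)\ge h(A_s)+\frac\tau2\mathcal J_t$, we obtain
$$h(A')\ge h(A_t)-\tfrac\tau2\mathbb E|g(A_t)|^2\ge h(A_s)-3\tau\zeta n.\tag{12}$$

Second, realize $A_t$ as $A_s$ plus noise of variance $\tau$. By (F1), $\mathbb E[A_s-A_t|A_t]=\tau b(A_t)$, and the corresponding mean squared error is $n\tau-\tau^2\mathcal J_t$. Therefore
$$
\begin{aligned}
&\mathbb E\,D\big(P_{A_s|A_t}\,\big\|\,\mathcal N(A_t+\tau g(A_t),\tau\,\mathrm{Id})\big)\\
&\quad=h(A_t)-h(A_s)-\tfrac\tau2\mathcal J_t+\tfrac\tau2\mathbb E|g(A_t)-b(A_t)|^2\\
&\quad\le\tfrac\tau2(\mathcal J_s-\mathcal J_t)+\tau\omega n\le\tfrac32\tau\omega n.
\end{aligned}
$$
By (F2), the laws of $A'$ and $A_s$ have a coupling with $\mathbb E|A'-A_s|^2\le3\tau^2\omega n$.

Third, the function $f=\log P_{\sigma+s}$ has Hessian at least $-\mathrm{Id}/w$. Expand it around $A_s$ in this coupling, and use (8) and the Cauchy–Schwarz inequality:
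$$\mathbb Ef(A')\ge\mathbb Ef(A_s)-\tau n\sqrt{18\omega/w}-\frac{3\tau^2\omega n}{2w}\ge\mathbb Ef(A_s)-3\tau\zeta n.\tag{13}$$

Together, (12) and (13) give
$$D(P_{A'}\|P_{\sigma+s})\le D_s+6\tau\zeta n\le D_0+6t\zeta n.$$
Also, $I(V;A')\le I_t$ by data processing. By (11), the potential falls by at least
$$\delta tn/4-6\beta t\zeta n=\delta tn/8=\rho sn,$$
as required.

The process must therefore stop. Each move adds at most two Gaussian vectors, with coefficients at most one, and applies a map whose Lipschitz constant is at most $1+6B/\omega$. The number of moves is bounded independently of $n$ and $P_0$, so $k$ and $\Lambda$ are too. ∎

## Appendix C: Proof of Theorem IV.3

Choose $w>0$ so small that $\gamma=160w\le1/2$ and $3\xi+w\le\epsilon$, where
$$\xi=-\gamma\log\frac\gamma{q-1}-(1-\gamma)\log(1-\gamma).$$
Let $\delta=\min\{w,2w^2/c_w\}$, and take $k$ and $\Lambda$ from Lemma B.1.

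Let $\mathsf K$ be the memoryless $q$-ary symmetric channel with error probability $\gamma$. If two random words satisfy $\mathbb Ed_H(Y_1,Y_2)\le\gamma n$, where $d_H$ is Hamming distance, then
$$H(Y_1|Y_2)\le-\mathbb E\log\mathsf K(Y_1|Y_2)\le n\xi.\tag{14}$$

*The family.* Let $d=\lceil2\Lambda^2/w\rceil$. Let $m$ be the number of orthonormal Hermite polynomials of degree at most $d$ in $kn$ variables, so that $n\le m\le(kn+1)^d$. Consider the maps $\tilde\phi:\mathbb R^{kn}\to\mathbb R^n$ whose coordinates are combinations of these polynomials, with coefficients in $[-q,q]$ that are multiples of $1/m$.

For each such map, round $\tilde\phi(Z)$ to the nearest point of $\mathcal Y^n$ and pass the result through $\mathsf K$. Let $\mathcal Q_n$ be the set of the resulting laws. They are positive, and for a constant $c$,
$$|\mathcal Q_n|\le(2qm+1)^{mn}\le e^{n^c}.$$

*The joint law.* Given $\mathcal D$, $\{W_j\}$ and $p$, apply Lemma B.1 to $P_0=\sum_jp(j)W_j$. Let $P^*$ be the law under which $J\sim p$, $Y\sim W_J$, and $A$ is $Y$ plus Gaussian noise of variance $\sigma$.

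Take $(V,Z,A)$ from the lemma, and draw $(J,Y)$ from $P^*(\cdot|A)$. Given $V=v$, the law of $(J,Y,A)$ has density $r_v(a)=P_{A|v}(a)/P_\sigma(a)$ with respect to $P^*$. In particular, the law of $J$ given $(V,Y)$ is $P^*(\cdot|Y)$. By data processing and (9),
$$\mathbb ED(P_{J|V}\|p)\le\mathbb ED(P_{Y|V}\|P_0)=I(V;Y)+D(P_Y\|P_0)\le I(V;Y)+\delta n.\tag{15}$$

*Three words close to $Y$.* Given $(V,J)=(v,j)$, the density of $(Y,A)$ with respect to $P^*(\cdot|j)$ is proportional to $r_v(a)$. Data processing and (F3) give
$$D(P_{Y|v,j}\|W_j)\le D(P_{A|v,j}\|P^*_{A|j})\le c_w\,\mathbb E\big[|\nabla\log r_v(A)|^2\,\big|\,v,j\big].$$
By (9), the right side has mean at most $c_w\delta n\le2w^2n$. By (F2), there is a word $Y'$ whose law given $(V,J)$ is exactly $W_J$, with $\mathbb Ed_H(Y,Y')\le wn$.

Next, $D(W_j(\cdot|\mathcal D)\|W_j)\le\log n$. By (F2), for large $n$ there is a word $Y''\in\mathcal D$ with $\mathbb Ed_H(Y',Y'')\le wn$. Hence (14) gives
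$$H(Y)\le H(Y'')+H(Y|Y'')\le\log|\mathcal D|+n\xi.\tag{16}$$

Finally, clip the coordinates of $\phi_v$ to $[1,q]$, and call the result $\bar\phi_v$. By (8), $\mathbb E|\bar\phi_V(Z)-Y|^2\le18wn$.

Each coordinate of $\bar\phi_v$ is $\Lambda$-Lipschitz and bounded by $q$. Its Hermite coefficients $c_\alpha$ therefore satisfy $|c_\alpha|\le q$ and $\sum_\alpha|\alpha|c_\alpha^2\le\Lambda^2$, since this sum is the mean squared gradient. Dropping the degrees above $d$ and rounding the other coefficients costs a mean squared error of at most $\Lambda^2/d+1/m\le w$ per coordinate, for large $n$.

This produces a map $\tilde\phi_v$ of the allowed form. Let $Q_v\in\mathcal Q_n$ be the corresponding pmf, and let $\tilde Y$ be the rounding of $\tilde\phi_V(Z)$. Then
$$\mathbb Ed_H(\tilde Y,Y)\le4\,\mathbb E|\tilde\phi_V(Z)-Y|^2\le8(w+18w)n=152wn,$$
and so $\mathbb Ed_H(\tilde Y,Y')\le\gamma n$.

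*Conclusion.* Since $Z$ is independent of $V$, we have $Q_v=\mathbb E[\mathsf K(\cdot|\tilde Y)\,|\,V=v]$. Convexity of divergence and (14) give
$$\mathbb ED(P_{Y'|V}\|Q_V)\le\mathbb ED\big(P_{Y'|\tilde Y,V}\,\big\|\,\mathsf K(\cdot|\tilde Y)\big)\le-\mathbb E\log\mathsf K(Y'|\tilde Y)\le n\xi.$$
Also $H(Y'|V)\le H(Y|V)+n\xi$ by (14). Adding the two bounds,
$$-\mathbb E\log Q_V(Y')\le H(Y|V)+2n\xi.$$
Combining this with (15) and (16),
$$\mathbb ED(P_{J|V}\|p)-\mathbb E\log Q_V(Y')\le\log|\mathcal D|+(3\xi+\delta)n\le\log|\mathcal D|+\epsilon n.$$
The same inequality holds conditionally on some value $V=v$. For this value, Jensen's inequality gives
$$
\begin{aligned}
\log\sum_jp(j)\langle Q_v\rangle_{W_j}&\ge\sum_jP_{J|v}(j)\log\langle Q_v\rangle_{W_j}-D(P_{J|v}\|p)\\
&\ge-\log|\mathcal D|-\epsilon n,
\end{aligned}
$$
which is (3). ∎
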